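\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fb}{\mathfrak{b}}
\begin{document}

\begin{center}
{\Large\textbf{An Adaptive Sequential Monte Carlo Algorithm\\ for Permanents with Nearly Quadratic Cost}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the approximation of the permanent of a nonnegative $n\times n$ matrix. The fastest known randomized scheme costs $\Ot(n^3\varepsilon^{-2})$ for relative error $\varepsilon$. We give an adaptive sequential Monte Carlo (SMC) algorithm whose targets are monomer--dimer distributions with learned vertex weights. With $N$ particles its cost, including the adaptation, is $\Ot(Nn^2)$. Outside an event of probability at most $1/10$, its relative mean square error is at most $3/N$. No assumption on the weights is needed. The resulting approximation scheme costs $\Ot(n^2\varepsilon^{-2})$, which is optimal in $n$ up to logarithmic factors.
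\end{abstract}

\section{Introduction}

Let $A$ be a nonnegative $n\times n$ matrix. Its permanent,
$$\per(A)=\sum_{\pi\in S_n}\prod_{i=1}^n a_{i\pi(i)},$$
is the total weight of the perfect matchings of a bipartite graph. Exact evaluation is \#P-hard even for binary matrices \cite{valiant}. Jerrum, Sinclair and Vigoda \cite{jsv} gave the first fully polynomial randomized approximation scheme. For binary matrices and fixed accuracy, its cost was lowered to $\mathcal{O}(n^7\log^4 n)$ in \cite{bsvv} and to $\Ot(n^6)$ in \cite{cvy}. The best bound we know of is $\Ot(n^3\varepsilon^{-2})$, due to Chen, Guo, Vigoda and Yang \cite{cgvy}.

These methods express the permanent through a product of ratios of normalizing constants. Their Markov kernels are efficient when the unmatched vertices, or \emph{holes}, carry suitable weights, and the weights must be learned along the way. Jasra and Wang \cite{jw} proposed to learn them within an SMC algorithm. Their main theorem bounds the relative variance of a non-adaptive version, assuming that weights within a factor 2 of the ideal ones are given. They put forward $\mathcal{O}(n^4\log^4 n)$ as a best case for the adaptive version and leave its non-asymptotic analysis open. In \cite{cgvy} the learning is fully analyzed, and it costs $\Ot(n^2)$ at each of $\Ot(n)$ temperatures.

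In this article we prove an unconditional error bound for an adaptive algorithm whose total cost is $\Ot(n^2)$ per particle (Theorem \ref{theo:main}). We replace the targets of \cite{jw} by distributions on all matchings, in which each vertex is a hole with probability of order $\theta$. A sample then costs $\Ot(n/\theta)$. The main step is to show that $\Ot(n\theta)$ rounds of stochastic convex optimization suffice to halve $\theta$. The product of these two quantities is $\Ot(n^2)$, and only $\mathcal{O}(\log n)$ halvings are required.

Several ingredients come from earlier work. The switching of alternating paths is classical \cite{hl,js}, and we use it through a coupled flow as in \cite{cvy}. Our mixing proof starts from the discrete Bochner method \cite{bcdp}. That method is used in \cite{cgvy}, on a different state space, to sample in $\Ot(n^2)$ time once the weights are known. A log-Sobolev inequality for matchings at fixed activity appears in \cite{my}, whereas we need polynomially large activities. The optimization combines online Newton steps \cite{hak}, optimistic gradients \cite{rs} and averaging of the query points \cite{cut}. The final estimate is a form of annealed importance sampling \cite{neal}, analyzed as a whole product as in \cite{cgvy}.

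Section \ref{sec:comp} describes the algorithm and states a convergence result for its adaptive part. Section \ref{sec:complex} contains the complexity analysis and the main theorem, and Section \ref{sec:summary} concludes. The convergence result is proved in the appendix.

\section{Computational Algorithms}\label{sec:comp}

Let $n\ge2$, and let the nonzero entries of $A$ lie in $[2^{-\beta},2^{\beta}]$, $\beta\ge1$. For binary matrices take $\beta=1$. Real arithmetic, comparisons, rounding, $\exp$, $\log$ and uniform random numbers have unit cost. Put
$$\ell=C_0+\lceil\log(nN\beta)\rceil,\qquad \delta=e^{-C_1\ell},\qquad \kappa=1/20 .$$
The notation $\Ot$ hides powers of $\ell$, and `polynomial' means $e^{\mathcal{O}(\ell)}$. The absolute constant $C_1$ is fixed first, so that $\delta$ is negligible against the polynomial factors multiplying it. The letter $C$ denotes sufficiently large constants, which may depend on $C_1$. The integer $C_0$ is fixed last, so that $\ell$ is large compared with all of them.

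\subsection{Annealing with Vertex Weights}

Let $U$ and $V$ be the rows and columns, and $W=U\cup V$. If there is no perfect matching of positive weight we return 0. Otherwise we solve the assignment problem with costs $-\lceil\log_2a_{uv}\rceil$, take optimal dual variables $y$, and multiply $a_{uv}$ by $2^{y_u+y_v}$. This changes the permanent by a known factor. We may therefore assume $a_{uv}\le1$ and $\per(A)\ge2^{-n}$.

Let $\mathsf{M}$ be the set of all matchings between $U$ and $V$, and $\mathcal{M}$ the perfect ones. Let $h(M)\in\{0,1\}^W$ indicate the holes of $M$. For $s\in\mathbb{R}^W$ define the probability
$$\eta_s(M)=\frac{e^{\ip{s}{h(M)}}}{Z(s)}\prod_{uv\in M}a_{uv}=\frac{1}{\Xi(s)}\prod_{uv\in M}\lambda_{uv}(s),\qquad \lambda_{uv}(s)=a_{uv}e^{-s_u-s_v},$$
so that $Z(s)=e^{\ip{s}{\one}}\Xi(s)$. The hole probabilities are $p(s)=\eta_s(h)=\nabla\log Z(s)$. We also write
$$G(s)=\log\frac{Z(s)}{\per(A)}=-\log\eta_s(\mathcal{M}),\qquad \sigma_{uv}(s)=6\ell-\log\lambda_{uv}(s).$$
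The \emph{slack} $\sigma_{uv}$ is used only for the edges, that is, when $a_{uv}>0$.

The density $\theta$ will lie in $(1/(24n),1/2]$, and throughout $k=n\theta$. Call $s$ \emph{$\theta$-balanced} if all $p_w(s)$ lie in $[\theta/6,6\theta]$, and \emph{admissible} if they lie in $[\theta/16,16\theta]$.

We use the moves of \cite{js} in continuous time. Each vertex $w$ drops its edge at rate 1. For each hole $v$ on the opposite side, $w$ replaces its edge, if any, by $wv$ at rate $\lambda_{wv}$. This chain is reversible for $\eta_s$. It provides three operations.
\begin{itemize}
\item A \emph{draw} at $s$ runs the chain with activities $\lambda_{uv}(s)+\delta$ for time $C\ell^2$, from a state called the \emph{seed}, and returns the final state.
\item A \emph{batch} $X=(X^1,\dots,X^S)$ at $s$ starts from a new draw and runs the chain with activities $\lambda_{uv}(s)$ for time $C\ell^2$. It records the states at $S=\lceil C\ell/\theta\rceil$ independent uniform times. Put $\hat p(X)=S^{-1}\sum_ih(X^i)$. The batch is \emph{accurate} if $\hat p_w/p_w(s)\in[4/5,5/4]$ for all $w$.
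\item A \emph{safeguarded move} from $s$ takes a proposed increment $d$ and a batch at $s$. It resets $d_w$ to $\kappa$ if $\hat p_w<\theta/4$, and to $-\kappa$ if $\hat p_w>4\theta$. It then moves to $s+d$.
\end{itemize}

For $x\in\mathbb{R}^W$, let $x^\flat$ be $x$ with its signs on $V$ reversed. A \emph{link} with ends $w,w'$ is a vector $\chi$ with $\chi^\flat=\one_w-\one_{w'}$. For matchings $I,J$ and a path component $\gamma$ of their symmetric difference $I\oplus J$, let $\chi_\gamma$ be the restriction of $h(I)-h(J)$ to the ends of $\gamma$. By parity $\chi_\gamma$ is a link, and
\begin{equation}\label{eq:paths}
h(I)-h(J)=\sum_\gamma\chi_\gamma .
\end{equation}

\subsection{New Adaptive SMC Algorithm}

The weights are found by a routine \textsc{Learn}$(\theta,s_0)$, which approximately minimizes the convex function $\log Z(s)-\theta\ip{s}{\one}$. Set
$$R=k\ell^6,\quad \alpha=\frac{\kappa}{6R},\quad T=2\lceil\ell^4/\alpha\rceil,\quad z_0=s_0,\quad \hat g_{-1}=0,\quad P_{-1}=60\theta\,\mathrm{Id}.$$
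Write $\tilde z$ for the coordinatewise projection of $z$ on $\{z':\|z'-s_0\|_\infty\le2R\}$. Round $t=0,\dots,T$ is as follows.
\begin{enumerate}
\item Generate two batches $X_t,Y_t$ at $s_t$, and set $\hat g_t=\hat p(X_t)-\theta\one$.
\item Form a list $E_t$ of links $\chi_e$, with weights $\omega_e$ and coefficients $f_e$.
\begin{enumerate}
\item If $t\ge1$, include the link of every path of $X_t^i\oplus Y_{t-1}^i$ and of $Y_{t-1}^i\oplus X_{t-1}^i$, for $i\le S$. Set $\omega_e=1/S$ and $f_e=\frac1{12}\operatorname{sign}\ip{\chi_e}{\tilde z_t-s_t}$.
\item Pair $U$ with $V$ uniformly at random. For each pair that is an edge with $\sigma_{uv}(\tilde z_t)<0$, include $\one_u+\one_v$, with $\omega_e=\theta$ and $f_e=-1$.
\end{enumerate}
Put $L_t=\sum_{E_t}\omega_e\chi_e\chi_e^\top$ and $\zeta_t=\sum_{E_t}\omega_ef_e\chi_e$.
\item For each $e\in E_t$ let $b_e=(\omega_e/72)^{1/2}\chi_e$, and compute $\nu_e$ between $b_e^\top P_{t-1}^{-1}b_e$ and twice this value. Let $\varpi_e=\min(1,q\nu_e)$, where $q=\lceil C\ell\rceil$. Obtain $P_t$ from $P_{t-1}$ by adding each $b_eb_e^\top/\varpi_e$ independently with probability $\varpi_e$.
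\item Solve a linear system, up to a residual with $\|r_t\|_\infty\le\theta/R$, to get
$$z_{t+1}=z_t-P_t^{-1}\big[R(2\hat g_t-\hat g_{t-1}+\zeta_t+r_t)+30\theta(z_t-\tilde z_t)\big].$$
\item Obtain $s_{t+1}$ by a safeguarded move with proposal $\alpha(\tilde z_{t+1}-s_t)$ and batch $X_t$.
\end{enumerate}
The routine stops at $s_\tau$ and returns it, where $\tau$ is independent and uniform on $\{T/2+1,\dots,T\}$. The links in 2(a) let the preconditioner $P_t$ absorb the noise in the gradients. Those in 2(b) limit the changes of the slacks, so that $A$ need not be read in every round.

The full algorithm has three stages.

\emph{Stage 1.} Start from $s=(\log n)\one$. For $\theta=1/2,1/4,\dots,\theta_*$, where $\theta_*$ is the first value not exceeding $1/(12n)$, replace $s$ by \textsc{Learn}$(\theta,s)$. Call the result $s^\circ$.

\emph{Stage 2.} Start from $s^\circ$. For each $\theta=2\theta_*,4\theta_*,\dots,1/2$, make $\ell^4$ safeguarded moves with zero proposal, each using a new batch. Then, keeping $\theta=1/2$, make $\ell^2$ moves by $\kappa\one$. Divide every move of this stage into $\lceil k\ell^6\rceil$ equal pieces, using its own value of $k$. Reversing the order gives a schedule $s^{(0)},\dots,s^{(m)}=s^\circ$.

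In these two stages one extra draw is made at each point visited. It serves only as the seed for the draws at the next point. The first seed is the empty matching.

\emph{Stage 3.} For each particle $i\le N$ and $j=0,\dots,m$, let $M_j^i$ be a draw at $s^{(j)}$ with seed $M_{j-1}^i$, where $M_{-1}^i=\emptyset$. No resampling is needed. The estimate is
\begin{equation}\label{eq:est}
\per^N(A)=\frac{e^{\ip{s^{(0)}}{\one}}}{N}\sum_{i=1}^N\mathbb{I}_{\mathcal{M}}(M_m^i)\prod_{j=0}^{m-1}e^{\ip{s^{(j+1)}-s^{(j)}}{h(M_j^i)}}.
\end{equation}
The algorithm stops and returns 0 if it exceeds $Nn^2\ell^{C}$ operations.

\subsection{Convergence Analysis}

We first analyze a \emph{perfect} version of the algorithm, which is still adaptive. Given the past, its draws have law $\eta_s$, and its batches are stationary batches conditioned to be accurate. Its randomized linear algebra never fails, and it has no operation limit. Section \ref{sec:complex} couples it to the implemented algorithm.

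\begin{theorem}\label{theo:learn}
Consider a call of \textsc{Learn} in the perfect algorithm, with $p(s_0)\in[\theta/12,12\theta]^W$ and $G(s_0)\le2k\ell^4$. Then every $s_t$ is admissible, $s_\tau$ is $\theta$-balanced, $\E\|z_t\|_2^2$ is polynomial, and
$$\E\,G(s_\tau)\le Ck\ell^2,\qquad \E\,\mathcal{V}\le Cn^2\ell^6,\quad\text{where }\ \mathcal{V}=\sum_{t=1}^T\sum_{uv}\Big|\log\frac{\sigma_{uv}(s_t)}{\sigma_{uv}(s_{t-1})}\Big|.$$
\end{theorem}

The bound on $G$ allows the next call to begin. The bound on $\mathcal{V}$ controls the cost of keeping the transition rates up to date.

\section{Complexity Analysis}\label{sec:complex}

\subsection{Notation and Known Results}

For a reversible chain with generator $-\mathcal{L}$ and invariant law $\eta$, write $\mathscr{E}(f,g)=\eta(f\mathcal{L}g)$, $\mathscr{E}(f)=\mathscr{E}(f,f)$ and $\Ent(g)=\eta(g\log g)-\eta(g)\log\eta(g)$. Let $\Lambda=\max_w\sum_v\lambda_{wv}$ and
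$$D(x,s)=\log Z(x)-\log Z(s)-\ip{p(s)}{x-s}=\mathrm{KL}(\eta_s\|\eta_x).$$
The \emph{degree} of a vertex in a list of links is the total weight of the links ending there. At admissible points accurate batches have $\hat p_w\le20\theta$, so
\begin{equation}\label{eq:deg}
E_t\text{ has degrees at most }81\theta,\qquad L_t\preceq162\theta\,\mathrm{Id},\qquad\|\hat g_t+\zeta_t+r_t\|_\infty\le30\theta .
\end{equation}
We use the following published results. Failure probabilities can be reduced to $\delta$ by repetition.
\begin{itemize}
\item[(R1)] For integer costs of size $\mathcal{O}(\beta)$, minimum-cost bipartite perfect matchings and shortest paths with negative lengths can be found in $\Ot(n^2)$ operations \cite{brand}. Shortest paths in the residual graph give optimal dual variables of size $\mathcal{O}(n\beta)$.
\item[(R2)] For a connected graph with $m'$ edges and polynomial weight ratio, a Laplacian system can be solved to inverse polynomial accuracy in $\Ot(m')$ operations \cite{st}. After preprocessing of the same cost, any effective resistance can be estimated within any fixed factor in $\Ot(1)$ operations \cite{ss}.
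\item[(R3)] A spanning forest can be maintained deterministically under edge insertions and deletions in $\mathcal{O}(\log^2n)$ amortized time. A deletion brings at most one new edge into the forest \cite{hdt}.
\item[(R4)] Let $\varrho=\inf\mathscr{E}(f)/\Ent(f^2)$ for a finite irreducible reversible chain. Relative entropy to $\eta$ contracts by a factor $e^{-2\varrho t}$ or better in time $t$. Moreover, by a result of Rothaus, either $2\varrho$ is the spectral gap, or some positive nonconstant $f$ with $\eta(f^2)=1$ solves $\mathcal{L}f=\varrho f\log f^2$ \cite[Section 2.2]{sc}.
\end{itemize}
After the sign change $\flat$, the matrix $P_t$ is a Laplacian with one additional grounded vertex. Thus (R2) applies to Steps 3 and 4.

\subsection{Technical Results}

Let $I\sim\eta_s$ and $J\sim\eta_{s'}$ be independent. Given the multiset $I+J$, each component of $I\oplus J$ can be divided between $I$ and $J$ in two ways. These choices are independent, and for a path $\gamma$ their odds are $e^{\pm\ip{\chi_\gamma}{s-s'}}$. For $s=s'$, \eqref{eq:paths} therefore gives
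\begin{equation}\label{eq:hess}
\nabla^2\log Z(s)=\operatorname{Cov}_{\eta_s}(h)=\tfrac12\E\sum_\gamma\chi_\gamma\chi_\gamma^\top .
\end{equation}

\begin{lem}\label{lem:switch}
\begin{itemize}
\item[(i)] $\nabla^2\log Z\preceq2\operatorname{diag}(p)$. The covariances of $h_w$ with the $h_v$ on the opposite side are nonnegative and sum to at most $p_w$.
\item[(ii)] For all $s,d,w$, $\ e^{d_w-\|d\|_\infty}\le p_w(s+d)/p_w(s)\le e^{d_w+\|d\|_\infty}$.
\item[(iii)] At an admissible point, $\Lambda\le256/\theta^2$ and $\sigma_{uv}\ge3\ell$.
\item[(iv)] If $s,s'$ are admissible and $\|s-s'\|_\infty\le\kappa$, then for every $x$,
$$\E\sum_\gamma|\ip{\chi_\gamma}{x-s}|\le3D(x,s)+Ck.$$
\end{itemize}
\end{lem}

\begin{proof}
In \eqref{eq:hess}, $w$ is an end of at most one path, and this happens with probability at most $2p_w$. This gives (i). For that path, $\chi_\gamma(w)\ip{\chi_\gamma}{d}$ lies in $[d_w-\|d\|_\infty,d_w+\|d\|_\infty]$, an interval containing 0. Hence so does the derivative of $\log p_w$ in direction $d$, which proves (ii). By (i), $\PP(wv\in I)=\lambda_{wv}\eta_s(h_wh_v)\ge\lambda_{wv}p_wp_v$. Summing over $v$ gives (iii).

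For (iv), condition on $I+J$. Up to a constant, $\ip{x-s}{h(I)}$ is then a sum of independent variables $\Delta_\gamma$. Each takes two values at distance $|\ip{\chi_\gamma}{x-s}|$, both with probability at least $1/3$. By Jensen's inequality,
$$D(x,s)\ge\E\sum_\gamma\log\E\big[e^{\Delta_\gamma-\E[\Delta_\gamma|I+J]}\,\big|\,I+J\big]\ge\E\sum_\gamma\big(\tfrac13|\ip{\chi_\gamma}{x-s}|-\log3\big).$$
The expected number of paths is at most $Ck$.
\end{proof}

\begin{lem}\label{lem:lsi}
On any complete bipartite graph with activities at least $\delta$ and weighted degrees at most $\Lambda$, the chain satisfies $\varrho\ge1/(2+\log K)$, where $K=2(1+\Lambda)^3/\delta$.
\end{lem}

\begin{proof}
It suffices to keep the moves made by vertices of $U$, so here $\mathcal{L}=\sum_{u\in U}\mathcal{L}_u$. Regard an unmatched $u$ as having partner 0, where $\lambda_{u0}=1$ and 0 is always available. A \emph{block} is $\fb=(u,\{i,j\})$ with $i\ne j$ in $V\cup\{0\}$. A subscript $\fb$ refers to the graph with $u,i,j$ deleted. On its matchings put $f_i(M)=f(M+ui)$ and $\nabla_\fb f=f_i-f_j$. With $c_\fb=\lambda_{ui}\lambda_{uj}\Xi_\fb/\Xi$,
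$$\mathscr{E}(f,g)=\sum_\fb c_\fb\,\eta_\fb(\nabla_\fb f\,\nabla_\fb g).$$
We claim that
\begin{equation}\label{eq:bochner}
\eta\big((\mathcal{L}f)^2\big)\ge\mathscr{E}(f)+\sum_\fb c_\fb\,\mathscr{E}_\fb(\nabla_\fb f).
\end{equation}
For $u\ne u'$, expand $\eta(\mathcal{L}_uf\,\mathcal{L}_{u'}f)$ over states and pairs of moves. Unless both moves take the same hole $v\in V$, they commute and span a square of four matchings. The coefficient is the same at the four corners, and the four terms add up to the squared mixed difference of $f$. Summed over ordered pairs $(u,u')$, these squares give the last term of \eqref{eq:bochner}.

Let $\partial_{uv}f$ be the change of $f$ when $u$ takes the hole $v$. At a given state and hole $v$, the remaining cross terms satisfy
$$\sum_{u\ne u'}\lambda_{uv}\lambda_{u'v}\,\partial_{uv}f\,\partial_{u'v}f\ge-\sum_u\lambda_{uv}^2(\partial_{uv}f)^2 .$$
Now fix $u$ and a matching $M$ in which $u$ is a hole. Let $i,j$ range over the available partners, including 0. Set $\Sigma=\sum_i\lambda_{ui}$ and $\mathscr{D}=\eta(M)\sum_{\{i,j\}}\lambda_{ui}\lambda_{uj}(f_i-f_j)^2$. The states $M+ui$ contribute $\Sigma\mathscr{D}$ to $\eta((\mathcal{L}_uf)^2)$. Their negative terms with index $u$ have total size at most $(\Sigma-1)\mathscr{D}$. The sum of $\mathscr{D}$ over $u$ and $M$ is $\mathscr{E}(f)$, so \eqref{eq:bochner} follows. In particular the spectral gap is at least 1.

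Take a counterexample to the lemma with the fewest vertices. Then $\varrho<1/2$, so (R4) supplies a solution $f$. By minimality $\varrho\Ent_\fb(g^2)\le\mathscr{E}_\fb(g)$ for all $\fb$ and $g$. Put $g=\nabla_\fb f$ and $\bar f=\max(f_i,f_j)$. Deleting a vertex divides $\Xi$ by at most $1+\Lambda$, and hence $\eta_\fb(\bar f^2)\le K$. The mean value theorem and the variational formula for entropy give
\begin{align*}
\eta\big((\mathcal{L}f)^2\big)&=\varrho\,\mathscr{E}(f,f\log f^2)\le\varrho\sum_\fb c_\fb\,\eta_\fb\big(g^2(2+\log\bar f^2)\big)\\
&\le\varrho(2+\log K)\mathscr{E}(f)+\varrho\sum_\fb c_\fb\Ent_\fb(g^2).
\end{align*}
Comparison with \eqref{eq:bochner} yields $\varrho(2+\log K)\ge1$, a contradiction.
\end{proof}

\begin{lem}\label{lem:batch}
At an admissible point, a batch started from $\eta_s$ is accurate with probability at least $1-\delta$.
\end{lem}

\begin{proof}
Fix $w$, and take independent $I\sim\eta_s(\cdot\,|h_w=1)$ and $J\sim\eta_s$. Let $\gamma=(v_0=w,v_1,\dots)$ be the path of $I\oplus J$ at $w$, of length $|\gamma|\ge0$. Exchanging the edges of $\gamma$ is a weight-preserving bijection onto the pairs whose second member has a hole at $w$. Thus $I'=I\oplus\gamma$ has law $\eta_s$.

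\emph{Length of the path.} Reveal $\gamma$ edge by edge. Let $\pi_j$ be the hole probability of $v_j$ in the graph without $v_0,\dots,v_{j-1}$. The path stops at $v_j$ with probability $\pi_j$, and continues to $v_{j+1}$ with probability $\lambda_{v_jv_{j+1}}\pi_j\pi_{j+1}$. Cauchy--Schwarz over $(v_0,\dots,v_{j+1})$ gives
$$\PP(|\gamma|>j)\le\sqrt{\Lambda\,\PP(|\gamma|=j)\,\PP(|\gamma|=j+1)}\le\tfrac{\sqrt\Lambda}{2}\,\PP(j\le|\gamma|\le j+1).$$
So the tail decreases by a factor $(1+2/\sqrt\Lambda)^{-1}$ every two steps. The event $\mathcal{G}=\{|\gamma|\le C\ell/\theta\}$ therefore has probability at least $1-\delta^2$.

\emph{A flow bound.} Pass from $I$ to $I'$ by letting $v_1$ take $v_0$, then $v_3$ take $v_2$, and so on. Suppose that this uses the move in which $v$ takes the hole $u$ at state $M$. Then $I+J-M-uv$ is a matching with holes at $w$ and $v$. Together with the move it determines $(I,J)$: it gives $I+J$, hence $\gamma$, whose first edge is in $J$, and $I=M$ off $\gamma$. The move is therefore used with probability at most $\eta_s(M)\lambda_{uv}\mu_v$, where $\mu_v=\eta_s(h_v|h_w=1)$. On $\mathcal{G}$, Lemma \ref{lem:switch}(i) gives $\sum_{j\text{ odd}}\mu_{v_j}\le16\theta|\gamma|+1$. Cauchy--Schwarz with weights $\mu_v$ now yields
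\begin{equation}\label{eq:flow}
\E\big[(f(I)-f(I'))^2\,\mathbb{I}_{\mathcal{G}}\big]\le\rho\,\mathscr{E}(f),\qquad\rho=C\ell.
\end{equation}

\emph{Concentration.} Let $\varphi(M)=\PP(I=M,\mathcal{G})/\eta_s(M)$, and define $\varphi'\le1$ likewise from $I'$. If $\eta_s(f^2)=1$, then \eqref{eq:flow} gives $|\eta_s((\varphi-\varphi')f^2)|\le2\sqrt{\rho\mathscr{E}(f)}+\rho\mathscr{E}(f)$. For $|y|\le1/(2\rho)$, the top eigenvalue of $y(\varphi-\varphi')-\mathcal{L}$ is thus at most $2\rho y^2$. By the Feynman--Kac formula, the stationary chain satisfies
$$\E\exp\Big(y\int_0^t(\varphi-\varphi')(M_{t'})\,dt'\Big)\le e^{2\rho y^2t}.$$
Take $y=\pm1/(80\rho)$ and $t=C\ell^2$. The time average of $\varphi-\varphi'$ then has modulus at most $1/20$, except with probability $\delta^2$. The functions $h_w/p_w-\varphi$ and $1-\varphi'$ are nonnegative with mean at most $\delta^2$. Hence the time average of $h_w/p_w$ is in $[0.9,1.1]$, except with probability $41\delta^2$. A Chernoff bound for the $S$ recording times and a union bound over $w$ finish the proof.
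\end{proof}

A \emph{table} for $s$ is a collection of numbers with $\lambda_{uv}(s)\le\bar\lambda_{uv}\le C\lambda_{uv}(s)+1/n$, stored in a tree of partial sums at each vertex.

\begin{lem}\label{lem:cost}
Let $s$ be admissible. From any seed, a draw is within $2n^2\delta$ of $\eta_s$ in total variation. Suppose that a table is available, and that the law of the seed has relative entropy at most $Ck$ with respect to $\eta_s$. Then a draw has expected cost $\Ot(n/\theta)$. So does a batch started from $\eta_s$.
\end{lem}

\begin{proof}
Let $\eta'$ be the law with activities $\lambda+\delta$. Adding $\delta$ to one activity multiplies $\Xi$ by at most $1+\delta$, so $\eta_s\le(1+\delta)^{n^2}\eta'$. Also $\log(1/\min\eta')\le Cn\ell$. The first claim follows from Lemma \ref{lem:lsi}, (R4) and Pinsker's inequality.

Simulate the chain by thinning proposals of rates $\bar\lambda_{uv}+\delta$, using a further tree over the current holes. Each proposal costs $\mathcal{O}(\log n)$. Their total rate at $M$, including deletions, is at most $2n+C\theta^{-2}\|h(M)\|_1$. It remains to bound the expected number of holes by $Ck$, which is immediate for a stationary batch. During a draw, relative entropy to $\eta'$ does not increase. The entropy inequality then bounds the expected number by
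$$Ck+\log\eta'(e^{\|h\|_1})\le Ck+n^2\delta+\log\frac{Z(s+\one)}{Z(s)},$$
which is $\mathcal{O}(k)$ by Lemma \ref{lem:switch}(ii). Recording a batch costs $\mathcal{O}(nS)$.
\end{proof}

Step 3 is online row sampling \cite{cmp}, which is known to tolerate adaptive inputs \cite{goranci}. We prove the version needed here. Put $Q_t=60\theta\,\mathrm{Id}+\frac1{72}\sum_{j\le t}L_j$.

\begin{lem}\label{lem:sparse}
Assume \eqref{eq:deg} in every round. With probability at least $1-\delta$, we have $Q_t\preceq4P_t$ for all $t\le T$, and at most $Cn\ell^2$ links are kept.
\end{lem}

\begin{proof}
Process the links one at a time and follow $\tr[(P^{-1}Q)^q]$. Since $P$ increases, $\nu_e\ge b_e^\top P^{-1}b_e$ remains true. Change coordinates so that $P=\mathrm{Id}$, drop the index $e$, and let $Q'=Q+bb^\top$. If $\varpi=1$, the min-max principle shows that each eigenvalue $y$ of $P^{-1}Q$ becomes at most $\max(y,1)$. The trace then grows by at most $2n$.

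If $\varpi<1$, then $\|b\|_2^2/\varpi\le1/q$, so $(\mathrm{Id}+bb^\top/\varpi)^{-q}\preceq\mathrm{Id}-\frac{q}{2\varpi}bb^\top$. Apply the Lieb--Thirring inequality $\tr[(XY)^q]\le\tr[X^qY^q]$ for $X,Y\succeq0$, and then convexity. The expected new trace is at most
$$\tr(Q'^q)-\tfrac q2b^\top Q'^qb\le\tr(Q^q)+q\,b^\top\big(Q'^{q-1}-\tfrac12Q'^q\big)b\le\tr(Q^q)+2^q .$$
There are polynomially many links, so Markov's inequality at level $4^q$ proves the first claim. While $Q_{t-1}\preceq4P_{t-1}$, the bound $L_t/72\preceq Q_{t-1}$ gives
$$\sum_{E_t}\varpi_e\le8q\tr(Q_{t-1}^{-1}L_t/72)\le16q\log\frac{\det Q_t}{\det Q_{t-1}}.$$
These terms sum to $\mathcal{O}(n\ell^2)$. The Chernoff bound for adapted Bernoulli variables gives the second claim.
\end{proof}

The next lemma plays the role of the heavy-hitter structure of \cite{brand}.

\begin{lem}\label{lem:table}
Along the points $s_0,\dots,s_T$ of Theorem \ref{theo:learn}, tables can be maintained with failure probability at most $\delta$. The expected cost before any failure is $\Ot(n^2+nT+\E\mathcal{V})$.
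\end{lem}

\begin{proof}
Each edge stores the slack $\hat\sigma$ it had when last refreshed. We maintain $|\sigma-\hat\sigma|\le\hat\sigma/\ell$ and use $\bar\lambda=\exp(6\ell-\hat\sigma+\hat\sigma/\ell)\ge\lambda$. This is at most $e^{28}\lambda$ if $\hat\sigma\le14\ell$, and at most $1/n$ otherwise. An edge is in class $j$ if $2^j\le\hat\sigma<2^{j+1}$. Every move has sup norm at most $\kappa$, so the slacks are polynomial and there are $\mathcal{O}(\ell)$ classes. Keep a spanning forest of each class by (R3).

For a move $d$ and a class $j$, take a new uniformly shifted grid on $\mathbb{R}$ of width $\epsilon_j=2^j/(C\ell^2)$. Colour $w$ by the cell containing $d^\flat_w$. We refresh all bichromatic edges of the class. To find them, scan the forest and delete its bichromatic edges, treating each replacement edge in the same way. Once the forest has no such edge, neither has the class. After all classes are processed, reinsert the deleted edges with their new slacks. This costs $\Ot(n)$ per move and $\Ot(1)$ per refreshed edge.

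An edge is refreshed with conditional probability $\min(1,|d_u+d_v|/\epsilon_j)$. Starting from any round, its chance of accumulating a change above $2^j/\ell$ without a refresh is therefore at most $e^{-C\ell}$. A union bound proves the invariant. While the invariant holds, the refresh probability is at most $C\ell^2$ times the absolute change of $\log\sigma_{uv}$.
\end{proof}

\subsection{Main Result and Interpretation}

\begin{theorem}\label{theo:main}
For every $N\ge1$ the algorithm uses $\Ot(Nn^2)$ operations. If $\per(A)>0$, there is an event $\Omega$, on an extension of the probability space, with $\PP(\Omega)\ge9/10$ and
$$\E\Big[\Big(\frac{\per^N(A)}{\per(A)}-1\Big)^2\mathbb{I}_\Omega\Big]\le\frac3N .$$
Consequently, for $0<\varepsilon<1$, the permanent of a nonnegative matrix can be approximated to relative error $\varepsilon$, with probability at least $3/4$, in $\Ot(n^2\varepsilon^{-2})$ operations.
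\end{theorem}

\begin{proof}
We begin with the perfect algorithm.

\emph{Stage 1.} At the initial point $\lambda_{uv}\le n^{-2}$, so $p_w\ge1/2$, $\log\Xi\le1$ and $G\le Cn\ell$. Thus Theorem \ref{theo:learn} applies to the first call. Say that a call succeeds if $G(s_\tau)\le k\ell^4$. Its output then meets the hypotheses of the next call. By Markov's inequality a call fails with probability at most $C/\ell^2$. There are at most $2\ell$ calls, so all succeed with probability at least $49/50$. We stop the perfect algorithm at a failure. Otherwise $s^\circ$ is $\theta_*$-balanced, and
$$\eta_{s^\circ}(\mathcal{M})\ge1-6n\theta_*\ge1/2.$$

\emph{Stage 2.} For each $\theta$, Lemma \ref{lem:compare} gives a point within $C\ell^2$ of $s^\circ$ with hole probabilities in $[\theta/2,3\theta/2]$. Apply Lemma \ref{lem:safe} with this point and $\alpha=0$. By induction, the distance from $s^\circ$ after the $j$th value of $\theta$ is at most $2jC\ell^2$. Hence $\rho=\mathcal{O}(\ell^3)$ in that lemma, and $\ell^4$ moves reach a $\theta$-balanced point. By Lemma \ref{lem:switch}(ii), the final moves only increase $p$, and every point of the schedule is admissible for its $\theta$. At the end $\sum_{uv}\lambda_{uv}\le Cne^{-2\kappa\ell^2}$, so $1\le\Xi(s^{(0)})\le e^{1/N}$. This stage has at most $3\ell^5$ moves.

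\emph{Stage 3.} Given the schedule, the $M_j^i$ are independent. The mean of \eqref{eq:est} telescopes to $\per(A)/\Xi(s^{(0)})$, so the relative bias is at most $1/N$. For a piece $d$ starting at $s$, the corresponding factor has relative second moment
$$\frac{Z(s+2d)Z(s)}{Z(s+d)^2}\le e^{Ck\|d\|_\infty^2},$$
by Lemma \ref{lem:switch}(i) and (ii). The pieces of one move contribute at most $C\ell^{-6}$ to the exponent. The indicator contributes a factor of at most 2. One particle therefore has relative second moment at most $2e^{3C/\ell}\le3$. The relative mean square error is at most $2/N+1/N^2\le3/N$.

\emph{Coupling.} Execute each draw and batch as implemented, and then replace its output by a perfect one using a maximal coupling. Treat the randomized subroutines in the same way. There are polynomially many such operations. By Lemmas \ref{lem:batch}--\ref{lem:table} and Markov's inequality, the following all hold with probability at least $49/50$: no replacement changes an output, all tables are valid, the conclusions of Lemma \ref{lem:sparse} hold, and $\|z_t\|_2$ and $\tr P_t$ stay polynomial. We count the cost only until one of these conditions fails.

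\emph{Cost.} Preprocessing costs $\Ot(n^2)$ by (R1). Given the points visited so far, a seed used at $s$ is either empty, with $\log\Xi(s)\le1$, or has law $\eta_{s'}$ with $\|s-s'\|_\infty\le\kappa$. In the second case $D(s,s')\le\ip{p(s)-p(s')}{s-s'}\le Ck$. Thus Lemma \ref{lem:cost} always applies.

A round of \textsc{Learn} costs $\Ot(n/\theta)$ in expectation for sampling, and $\mathcal{O}(nS)$ for finding the links. By (R2) and Lemma \ref{lem:sparse}, Steps 3 and 4 cost $\Ot(nS)$. There are $\Ot(n\theta)$ rounds. The tables cost $\Ot(n^2)$ per call, by Lemma \ref{lem:table} and Theorem \ref{theo:learn}. So Stage 1 has expected cost $\Ot(n^2)$.

For a move of Stage 2 starting at $s$, the single table $e^{2\kappa}\lambda(s)$ serves all of its pieces. Stage 2 therefore costs $\Ot(n^2)$. In Stage 3 each particle makes $\Ot(n\theta)$ draws per move, each of expected cost $\Ot(n/\theta)$. The expected total is $\Ot(Nn^2)$, so the operation limit is exceeded with probability at most $1/50$.

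Let $\Omega$ be the complement of the three exceptional events. On $\Omega$ the implemented and perfect estimates agree, which proves the displayed bound. For the last statement take $N=\lceil20\varepsilon^{-2}\rceil$ and apply Markov's inequality.
\end{proof}

The theorem improves the bound of \cite{cgvy} by a factor $n$, up to logarithms. The exponent 2 cannot be lowered when $A$ is given as an array. Indeed, take a matrix of ones with a zero block of size $(\lfloor n/2\rfloor+1)\times\lceil n/2\rceil$. Its permanent is zero, and becomes positive if any one entry of the block is changed to 1. Every relative approximation algorithm must therefore read a constant fraction of the block.

\section{Summary}\label{sec:summary}

We have given a non-asymptotic analysis of an adaptive SMC algorithm for the permanent, with cost $\Ot(n^2\varepsilon^{-2})$. The algorithm differs from that of \cite{jw}, whose own adaptive complexity is not settled here. The powers of the logarithm are large, and we have not tested the method numerically. For general nonnegative matrices our cost includes a power of $\log\beta$, whereas the operation count of \cite{cgvy} does not depend on the entries. It remains open whether subquadratic cost is possible for general sparse matrices.

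\appendix
\section{Technical Results for Section \ref{sec:comp}}

The proof of Theorem \ref{theo:learn} compares the iterates with a nearby good point. We first show that such a point exists.

\begin{lem}\label{lem:compare}
Suppose that all $\lambda_{uv}(s)\le e^{3\ell}$. For each $\theta\in(1/(24n),1/2]$ there is an $x$ with
$$p(x)\in[\theta/2,3\theta/2]^W,\qquad\|x-s\|_\infty\le C\ell\,(G(s)+\ell),\qquad G(x)\le Ck\ell^2.$$
\end{lem}

\begin{proof}
First take any $0<\vartheta\le1/2$ and any $y$ with $\|p(y)\|_1\le\vartheta/2$. Let $x$ minimize
$$\log Z(x)-\vartheta\ip{x}{\one}+\tfrac\vartheta2\|x-y\|_1 .$$
A minimizer exists because $Z(x)\ge\max(\per(A),e^{\ip{x}{\one}})$ bounds the sum of the first two terms below. Put $d=x-y$. By optimality, $p_w(x)\in[\vartheta/2,3\vartheta/2]$, with the lower value if $d_w>0$ and the upper value if $d_w<0$. We claim that
\begin{equation}\label{eq:near}
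\|d\|_\infty\le C\ell b,\qquad b=\log\big(4n\max\{1,\max\nolimits_{uv}\lambda_{uv}(y)\}\big).
\end{equation}
For $t\ge0$ let $U_t=\{u\in U:d_u>t\}$ and $V_t=\{v\in V:d_v<-t\}$. Their union is a superlevel set of $d^\flat$. So by \eqref{eq:hess}, $\sum_{U_t}p_u-\sum_{V_t}p_v$ is nondecreasing along the segment from $y$ to $x$. At $y$ it is at least $-\vartheta/4$, since both sides have equally many holes. At $x$ it equals $\frac\vartheta2(|U_t|-3|V_t|)$. By integrality $|V_t|\le|U_t|/3$.

If $u\in U_{t+b}$ and $v\in V\setminus V_t$, the edge $uv$ has $\eta_x$-probability at most $\lambda_{uv}(x)\le1/(4n)$. Thus $u$ is matched into $V_t$ with probability at least $1/2$. Therefore $|U_{t+b}|\le2|V_t|\le\frac23|U_t|$, and both sets are empty for $t=C\ell b$. Exchanging the two sides completes the proof of \eqref{eq:near}.

Now let $\vartheta=\theta/(6n)$ and $y=s-(G(s)+\log(4n/\vartheta))\one$. Then $\eta_y(\mathsf{M}\setminus\mathcal{M})\le\vartheta/(4n)$, so the construction applies. It gives a point $y'$ within $C\ell(G(s)+\ell)$ of $s$, with $\|p(y')\|_1\le\theta/2$. In particular $G(y')\le1$. Also $\lambda_{uv}(y')\le4/\vartheta^2$, as in Lemma \ref{lem:switch}(iii). Apply the construction again, to $y'$ and $\theta$. The resulting $x$ is within $C\ell^2$ of $y'$, and convexity gives $G(x)\le G(y')+\ip{p(x)}{x-y'}\le Ck\ell^2$.
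\end{proof}

\begin{lem}\label{lem:safe}
Let $p(x)\in[\theta/2,2\theta]^W$, $p(s_0)\in[\theta/12,12\theta]^W$ and $\|s_0-x\|_\infty\le\rho$, where $\rho\ge1$. Make safeguarded moves with accurate batches and proposals $\alpha(\tilde z_t-s_{t-1})$, where $\|\tilde z_t-x\|_\infty\le\rho$ and $0\le\alpha\le\kappa/(2\rho)$. Then, for all $t\ge1$:
\begin{itemize}
\item[(i)] $\|s_t-x\|_\infty\le\rho$ and $\|s_t-s_{t-1}\|_\infty\le\kappa$;
\item[(ii)] $p(s_t)\in[\theta/12,12\theta]^W$, and $s_t$ is $\theta$-balanced if $t>2\rho/\kappa$;
\item[(iii)] the correction $c_t=s_t-s_{t-1}-\alpha(\tilde z_t-s_{t-1})$ satisfies $\ip{p(s_t)-\theta\one}{c_t}\le-\frac\theta2\|c_t\|_1$.
\end{itemize}
\end{lem}

\begin{proof}
We use induction and Lemma \ref{lem:switch}(ii). A coordinate that is not reset moves to a convex combination of two values within $\rho$ of $x_w$, and moves by at most $\kappa$. If $w$ is forced up, then $p_w(s_{t-1})/p_w(x)\le5/8$. This implies $(s_{t-1}-x)_w\le\rho-\log(8/5)\le\rho-\kappa$. If $w$ is forced down, the ratio is at least $8/5$ and the symmetric bound holds. This proves (i).

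A move changes $p_w$ by a factor of at most $e^{2\kappa}<6/5$. If $p_w>5\theta$, then $w$ is forced down and $p_w$ does not increase. Hence $p_w(s_t)>6\theta$ is possible only if $p_w(s_t)\le p_w(s_0)$ and $w$ was forced down in every move. By (i) this requires $\kappa t\le2\rho$. The lower bound is symmetric, so (ii) holds.

Finally, after being forced up a coordinate has $(c_t)_w\ge0$ and $p_w\le\theta/2$. After being forced down it has $(c_t)_w\le0$ and $p_w\ge2\theta$. This gives (iii).
\end{proof}

The next estimate replaces the usual log-determinant bound for online Newton steps. It allows arbitrary dependence between the links of one round. It is related to the sparsity of parallel greedy spanners \cite{hht}, and its proof uses the random-order centres of \cite{cohen}.

\begin{lem}\label{lem:potential}
Let $E_1,\dots,E_T$ be lists of weighted links, each with degrees at most $\vartheta$, where $T$ is polynomial. Let $B_t=\vartheta\,\mathrm{Id}+\sum_{j\le t}\sum_{E_j}\omega_e\chi_e\chi_e^\top$, and let $\xi_t=\sum_{E_t}\epsilon_e\omega_e\chi_e$ with $|\epsilon_e|\le1$. Then
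$$\Sigma:=\sum_t\xi_t^\top B_t^{-1}\xi_t\le Cn\vartheta\ell^6.$$
\end{lem}

\begin{proof}
After the sign change $\flat$, every link has the form $\one_u-\one_v$ with $u,v\in W$. Put $\phi^t=B_t^{-1}\xi_t$, and define pseudometrics by $\rho_t(u,v)^2=\sum_{j\ge t}(\phi^j_u-\phi^j_v)^2$. They decrease with $t$. Since $\Sigma=\sum_t(\phi^t)^\top B_t\phi^t=\sum_t\ip{\xi_t}{\phi^t}$,
\begin{equation}\label{eq:sandwich}
\sum_t\sum_{e=uv\in E_t}\omega_e\rho_t(u,v)^2\le\Sigma\le\sum_t\sum_{e=uv\in E_t}\omega_e|\phi_u^t-\phi_v^t| .
\end{equation}
Links with $\rho_t\le1/T$ contribute at most $n\vartheta$ on the right. As $\|\phi^t\|_2^2\le2n$, the others fall into $\mathcal{O}(\ell)$ dyadic classes $r/2<\rho_t\le r$. Fix a class, of total weight $m_r$, and let $\deg_t(u)$ be its degrees in round $t$.

Order $W$ uniformly at random. For integers $1\le j\le C\ell$, let $c(u,t,j)$ be the first vertex in the closed $\rho_t$-ball of radius $jr$ about $u$. Put $\Delta(u,t,j)=|\phi^t_u-\phi^t_{c(u,t,j)}|$. These balls grow with $t$. For fixed $u$ and $j$, the expected number of distinct centres is therefore at most $\sum_{i\le2n}1/i$. By the definition of $\rho_t$ at the time a centre is first used, each centre contributes at most $j^2r^2$ to $\sum_t\Delta^2$. Hence
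$$\E\sum_t\Delta(u,t,j)^2\le C\ell^3r^2 .$$
Consider a link $uv\in E_t$ of the class. For some $j\le C\ell$, the ball of radius $(j+1)r$ about $u$ is at most twice as large as the ball of radius $(j-1)r$. With probability at least $1/2$, the first vertex of the larger ball lies in the smaller one. In that case $c(u,t,j)=c(v,t,j)$. It follows that $|\phi_u^t-\phi_v^t|\le2\sum_j\E[\Delta(u,t,j)+\Delta(v,t,j)]$.

We have $\sum_{u,t}\deg_t(u)^2\le2\vartheta m_r$. By Cauchy--Schwarz, the class contributes at most
$$2\sum_j\E\sum_{u,t}\deg_t(u)\Delta(u,t,j)\le C\ell^{5/2}\sqrt{n\vartheta\,m_rr^2}$$
to the right side of \eqref{eq:sandwich}. The left side gives $\sum_rm_rr^2\le4\Sigma$. Summing over the classes, $\Sigma\le n\vartheta+C\ell^3\sqrt{n\vartheta\Sigma}$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:learn}]
For the analysis, let all rounds up to $T$ be run. Take $x$ from Lemma \ref{lem:compare} with $s=s_0$. Then $\|x-s_0\|_\infty\le R$ and $\|\tilde z_t-x\|_\infty\le3R$. Lemma \ref{lem:safe} with $\rho=3R$ shows that all $s_t$ are admissible and that $s_\tau$ is balanced. Thus \eqref{eq:deg} holds. Write
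$$g_t=p(s_t)-\theta\one,\qquad D_t=D(x,s_t),\qquad H_t=\sum_{uv}\max(0,-\sigma_{uv}(\tilde z_t)).$$
By Lemma \ref{lem:batch}, conditioning on accuracy changes the law of a batch by at most $\delta$. We use this only for polynomially bounded variables, and absorb the errors in the terms $Ck$.

\emph{The potential.} Put $\|y\|_t^2=y^\top P_ty/R$ and $\|y\|_{t*}^2=Ry^\top P_t^{-1}y$. Define
$$o_t=z_t-\tilde z_t,\quad\psi_t=\frac{30\theta}{R}o_t,\quad\xi_t=\hat g_t-\hat g_{t-1}+\zeta_t+r_t,\quad y_t=z_t-RP_t^{-1}(\xi_t+\psi_t),$$
with $y_{-1}=z_0$. Then $z_{t+1}=y_t-RP_t^{-1}\hat g_t$. Let $\Psi_t=\frac12\|y_t-x\|_t^2$, so that $\Psi_{-1}\le60kR$. Expanding the squares in the steps $y_{t-1}\to z_t\to y_t$ gives
\begin{align*}
\Psi_t-\Psi_{t-1}\le{}&-\ip{\hat g_t+\zeta_t+r_t+\psi_t}{z_t-x}+\|\xi_t\|_{t*}^2+\|\psi_t\|_{t*}^2\\
&+\tfrac12\big(\|z_t-x\|_t^2-\|z_t-x\|_{t-1}^2\big).
\end{align*}
Average the last term over Step 3, in which $P_t-P_{t-1}$ has mean $L_t/72$. By \eqref{eq:deg} and $|\ip{\chi_e}{\tilde z_t-x}|\le6R$, the average is at most
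$$\frac1{12}\sum_{E_t}\omega_e|\ip{\chi_e}{\tilde z_t-x}|+\frac{3\theta}R\|o_t\|_2^2 .$$
Furthermore $\|\psi_t\|_{t*}^2\le15\theta\|o_t\|_2^2/R$ and $|\ip{\hat g_t+\zeta_t+r_t}{o_t}|\le30\theta\|o_t\|_1$. Since $\ip{o_t}{z_t-x}\ge\|o_t\|_2^2+R\|o_t\|_1$, the term $-\ip{\psi_t}{z_t-x}$ absorbs all of these contributions of $o_t$. Also $|\ip{r_t}{\tilde z_t-x}|\le6k$. Therefore
\begin{equation}\label{eq:step}
\E[\Psi_t-\Psi_{t-1}]\le\E\Big[-\ip{\hat g_t}{\tilde z_t-x}+\sum_{E_t}\omega_e\Gamma_e+\|\xi_t\|_{t*}^2\Big]+6k,
\end{equation}
where $\Gamma_e=\frac1{12}|\ip{\chi_e}{\tilde z_t-x}|-f_e\ip{\chi_e}{\tilde z_t-x}$. The right side is polynomial. Hence so are $\E\Psi_t$ and $\E\|z_t\|_2^2$.

\emph{The three terms in \eqref{eq:step}.} The vector $\tilde z_t$ is determined before $X_t$ is generated, so in the first term $\hat g_t$ may be replaced by $g_t$.

For a link from Step 2(a), the choice of $f_e$ gives $\Gamma_e\le\frac16|\ip{\chi_e}{x-s_t}|$. The batch $Y_{t-1}$ plays no part in choosing $s_t$. Lemma \ref{lem:switch}(iv) therefore applies to $(X_t^i,Y_{t-1}^i)$ given $(s_{t-1},s_t)$. It also applies to $(Y_{t-1}^i,X_{t-1}^i)$ given $s_{t-1}$, and there replacing $x-s_{t-1}$ by $x-s_t$ costs at most $Ck$. These links thus contribute at most $\frac12\E[D_t+D_{t-1}]+Ck$.

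For a link from Step 2(b), $\sigma_{uv}(x)>0>\sigma_{uv}(\tilde z_t)$, and so $\Gamma_e\le\frac{11}{12}\sigma_{uv}(\tilde z_t)$. Each edge is examined with probability $1/n$. These links contribute at most $-\frac{\theta}{2n}\E H_t$.

By \eqref{eq:paths}, for $t\ge1$ the vector $(\xi_t-r_t)/2$ has the form required in Lemma \ref{lem:potential}, with $\vartheta=81\theta$. Lemma \ref{lem:sparse} gives $P_t\succeq B_t/288$ except with probability $\delta$, and $\|\xi_t\|_{t*}^2$ is always polynomial. Since $\|\xi_0\|_{0*}^2\le CkR$ and $\|r_t\|_{t*}^2\le k$, we obtain $\E\sum_t\|\xi_t\|_{t*}^2\le CkR\ell^6+CkT$. Summing \eqref{eq:step} now yields
\begin{equation}\label{eq:regret}
\E\sum_{t=0}^T\Big[\ip{g_t}{\tilde z_t-x}-D_t+\frac\theta{2n}H_t\Big]\le CkR\ell^6+CkT.
\end{equation}

\emph{Decrease of the objective.} Consider the convex function
$$F(s)=\log Z(s)-\theta\ip{s}{\one}-(1-\theta)\log\per(A)=(1-\theta)G(s)+\theta\log\Xi(s).$$
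As $1\le\Xi\le(1+\Lambda)^n$, admissible points satisfy $0\le G/2\le F\le G+Ck\ell$. We have $g_t=\nabla F(s_t)$ and $\ip{g_t}{x-s_t}=F(x)-F(s_t)-D_t$. Set $s_{-1}=s_0$ and $c_0=0$. Use convexity, Lemma \ref{lem:safe}(iii) and $|\ip{g_t}{s_t-s_{t-1}}|\le Ck$ to get
\begin{align*}
F(s_t)-F(s_{t-1})&\le\ip{g_t}{\alpha(\tilde z_t-s_{t-1})+c_t}\\
&\le\alpha\big[\ip{g_t}{\tilde z_t-x}-D_t+F(x)-F(s_t)+Ck\big]-\tfrac\theta2\|c_t\|_1 .
\end{align*}
Here $F(s_0)\le Ck\ell^4$, $F(x)\le Ck\ell^2$, $\alpha R\le1$ and $2\ell^4\le\alpha T\le3\ell^4$. Summing and applying \eqref{eq:regret} gives
\begin{equation}\label{eq:final}
\E\sum_{t=0}^T\Big[\alpha F(s_t)+\frac\theta2\|c_t\|_1+\frac{\alpha\theta}{2n}H_t\Big]\le Ck\ell^6 .
\end{equation}
All terms are nonnegative, so $\E G(s_\tau)\le2\E F(s_\tau)\le Ck\ell^2$.

\emph{Movement of the slacks.} Slacks are affine in $s$, and therefore
$$\sigma_{uv}(s_t)=(1-\alpha)\sigma_{uv}(s_{t-1})+\alpha\sigma_{uv}(\tilde z_t)+(c_t)_u+(c_t)_v .$$
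At the points $s_t$ they are at least 1 and change by at most $2\kappa$ per move. The decreases of the $\log\sigma_{uv}$ in move $t$ thus total at most $2(\alpha n^2+\alpha H_t+n\|c_t\|_1)$. By \eqref{eq:final}, their expected sum over $t$ is at most $Cn^2\ell^6$. The slacks are polynomial, so the increases exceed the decreases by at most $Cn^2\ell$. This proves the bound on $\E\mathcal{V}$.
\end{proof}

\end{document}
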